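# Adaptive LASSO-type estimation of the boundary of an ergodic diffusion process

Claude

*Autonomous unpublished manuscript*

## Abstract

When a diffusion coefficient vanishes at an unknown point, selecting its parameters means selecting the state space. We study this problem for scalar ergodic diffusions observed $n$ times with step $\Delta_n$, whose variance has a simple zero at a boundary with Feller index $\nu>1$. We find the optimal rate for estimating and selecting the boundary. For $\nu<2$ it is faster than $\sqrt n$, local asymptotic normality fails, and a phase transition occurs at $n\Delta_n^\nu\asymp1$. The limit experiment is a shifted Poisson process, a shifted cloud of sampled squared Bessel paths, or a Gaussian shift with random stable information. These limits depend on the coefficients through only three constants. One LASSO-type estimator attains the optimal rate in all regimes without knowing $\nu$. For $\nu<2$ it is asymptotically equivalent to the best equivariant estimator that knows all the other parameters.

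## 1. Introduction

The adaptive LASSO (Zou, 2006) removes the null parameters of a model and estimates the others as well as if the model were known. De Gregorio and Iacus (2012) brought it to discretely observed ergodic diffusions, using the quadratic objective of Wang and Leng (2007). Their theory rests on two rates, $\sqrt{n\Delta_n}$ for the drift and $\sqrt n$ for the diffusion coefficient, and on a deterministic Fisher information. Later work treats other penalties (De Gregorio *et al.*, 2024) and high dimensions (Amorino *et al.*, 2024; Marushkevych *et al.*, 2025). In these papers the theory concerns nondegenerate noise.

De Gregorio and Iacus test their method on the interest rate model
$$dX_t=-\theta_1(X_t-\theta_2)\,dt+(\theta_3+\theta_4X_t)^{\theta_5}\,dW_t \tag{1.1}$$
with true exponent $\theta_5=1/2$. The only coefficient to be removed is $\theta_3$. The process lives on $(-\theta_3/\theta_4,\infty)$, so the question is whether the lower bound of the interest rate is zero. This parameter moves the support of the data and is not covered by their theorems. How small a value of $\theta_3$ can be detected, and what should an oracle achieve?

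We answer these questions for a general class of diffusions with a square-root boundary. Let $\nu$ be the Feller index, so that the invariant density behaves like $y^{\nu-1}$ at distance $y$ from the boundary. For $1<\nu<2$ the optimal error is
$$\max\Big\{n^{-1/\nu},\ \Delta_n^{1/2}(n\Delta_n)^{-1/(2\nu-2)}\Big\}.$$
The first term comes from isolated observations near the boundary. The second comes from a few deep excursions, along which the volatility is measured well enough to extrapolate it to its zero. When the second term dominates, the boundary is located much more precisely than the data ever approach it, and the information remains random although the process is ergodic.

The closest earlier results concern the endpoint of a density under independent sampling. There the threshold $\nu=2$, the rate $n^{-1/\nu}$ and the Poisson limit are classical (Woodroofe, 1972, 1974; Ibragimov and Has'minskii, 1981, Ch. VI; Smith, 1985). For elliptic ergodic diffusions, local asymptotic normality is due to Gobet (2002). For the square-root process with *known* boundary, see Cheng *et al.* (2024) and Ning (2026); the latter proves local asymptotic normality for the drift for every $\nu>1$. Ben Alaya and Kebaier (2012) found a stable limit for the drift information at $\nu=1$ under continuous observation. To our knowledge the optimal rate for an unknown boundary, the transition at $n\Delta_n^\nu\asymp1$, and the critical and stable limits below are new.

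Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 returns to (1.1). The proofs are in Section 5, and a table at the end summarizes the regimes.

## 2. The LASSO problem for diffusions with an unknown boundary

Let $X=\rho+Y$, where $\rho\in\mathbb R$ and
$$dY_t=b(\alpha,Y_t)\,dt+\sqrt{a(\beta,Y_t)}\,dW_t. \tag{2.1}$$
The unknown parameter is $\theta=(\alpha,\beta,\rho)$, and $\psi=(\alpha,\beta)$ lies in a compact set $\Psi\subset\mathbb R^{p+q}$. We often omit $\psi$ from the notation.

Let $\mathcal S^j$ be the space of smooth functions on $[0,\infty)$ for which all the seminorms $\sup_y(1+y)^{l-j}|f^{(l)}(y)|$, $l\ge0$, are finite. We assume the following throughout, with $C$ independent of $\psi$.

- $\mathcal A_1$. The functions $a$ and $b$ belong to $\mathcal S^1$ and are Lipschitz in their parameters for each seminorm.
- $\mathcal A_2$. $a(0)=0$ and $a(y)\ge y/C$.
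- $\mathcal A_3$. $b(y)\le C-y/C$.
- $\mathcal A_4$. $\nu:=2b(0)/a'(0)>1$.

Equation (2.1) then has a pathwise unique solution, which never reaches zero. It is reversible, with invariant density $\mu\propto a^{-1}\exp\int 2b/a$, and $\mu(y)\le Cy^{\nu-1}e^{-y/C}$. We take $Y$ stationary and put
$$s=a'(0)/2,\qquad \kappa=\lim_{y\downarrow0}y^{1-\nu}\mu(y)\in(0,\infty).$$

We observe $X_i:=X_{i\Delta_n}$ for $0\le i\le n$, with law $P^n_{\rho,\psi}$. The design satisfies $\Delta_n\to0$ and $T_n:=n\Delta_n\to\infty$. When $\nu=2$ we also require $n\Delta_n^l\to0$ for some $l$. The condition $n\Delta_n^2\to0$ is not needed.

For the regular parameters we only ask for a preliminary estimator with the usual rates. Write $\|\psi\|_n=\sqrt{T_n}\,|\alpha|+\sqrt n\,|\beta|$.

- $\mathcal B$. There is an estimator $\tilde\psi_n=(\tilde\alpha_n,\tilde\beta_n)$, invariant under translations of the data, with $\|\tilde\psi_n-\psi\|_n=O_P(1)$.

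Section 4 gives an explicit one for the affine model. Following Le Cam's discretization device, let $\bar\psi_n$ be a point nearest to $\tilde\psi_n$ in a fixed maximal $1$-separated subset of $(\Psi,\|\cdot\|_n)$.

If $p_t$ is the transition density of $Y$, the likelihood is
$$\mathbb L_n(\rho,\psi)=\mu(X_0-\rho)\prod_{i=1}^np_{\Delta_n}(X_{i-1}-\rho,X_i-\rho)$$
for $\rho<\min_iX_i$, and zero otherwise. Let $\Pi_n^\psi$ be the probability measure on $\mathbb R$ with density proportional to $\mathbb L_n(\cdot,\psi)$.

Our *oracle* is the median $\rho_n^*$ of $\Pi_n^\psi$ at the true $\psi$. For every $n$ it is the best translation equivariant estimator under absolute loss when $\psi$ is known (Pitman, 1939).

Let $\tilde\rho_n$ be the median of $\Pi_n^{\bar\psi_n}$, and let $\tilde r_n$ be its interquartile range. Put $\tilde\theta_n=(\tilde\alpha_n,\tilde\beta_n,\tilde\rho_n)$. The LASSO-type estimator $\hat\theta_n$ minimizes, over $\mathbb R^{p+q+1}$,
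$$\mathcal F(\theta)=T_n|\alpha-\tilde\alpha_n|^2+n|\beta-\tilde\beta_n|^2+\frac{(\rho-\tilde\rho_n)^2}{\tilde r_n^2}+2\lambda_n\sum_j\frac{|\theta_j|}{|\tilde\theta_{n,j}|}, \tag{2.2}$$
with $\hat\theta_{n,j}=0$ when $\tilde\theta_{n,j}=0$. The spread $\tilde r_n$ replaces the Hessian, since the log-likelihood need not be locally quadratic. The tuning condition is

- $\mathcal C$. $\lambda_n\to\infty$ and $\lambda_n/\sqrt{T_n}\to0$.

## 3. Oracle properties

Define
$$r_n=\begin{cases}n^{-1/2},&\nu>2,\\ (n\log T_n)^{-1/2},&\nu=2,\\ \max\{n^{-1/\nu},\ \Delta_n^{1/2}T_n^{-1/(2\nu-2)}\},&1<\nu<2.\end{cases}$$

**Theorem 1 (Optimal rate).**

(i) *If $\varepsilon_n=o(r_n)$, the total variation distance between $P^n_{\rho,\psi}$ and $P^n_{\rho+\varepsilon_n,\psi}$ tends to zero.*

(ii) *Under $\mathcal B$, the sequences $(\tilde\rho_n-\rho)/r_n$, $\tilde r_n/r_n$ and $r_n/\tilde r_n$ are tight, uniformly in $\rho$.*

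By (i), no method can detect a displacement of the boundary of order $o(r_n)$, or estimate it uniformly with that error, even if $\psi$ is known. By (ii), the rate $r_n$ is attained and can be read from the data.

We next identify the limit experiments for $\nu<2$. Let $B$ solve $dB_t=\nu\,dt+\sqrt{2B_t}\,dW_t$, so that $2B$ is a squared Bessel process of dimension $2\nu$. Its transition density at time one is
$$k(u,v)=e^{-u-v}v^{\nu-1}G(uv),\qquad G(z)=\sum_{j\ge0}\frac{z^j}{j!\,\Gamma(j+\nu)},$$
and we set $k(u,v)=0$ for $v\le0$. Put
$$Z_n(h)=\mathbb L_n(\rho+hr_n,\psi)/\mathbb L_n(\rho,\psi).$$

**Theorem 2 (Limit experiments).** *Let $1<\nu<2$ and $n\Delta_n^\nu\to N_\infty\in[0,\infty]$. Under $P^n_{\rho,\psi}$, the finite-dimensional distributions of $Z_n$ converge to those of the following process $Z$. Limits in $K$ are in probability.*

(a) *If $N_\infty=\infty$, let $\{z_j\}$ be a Poisson process on $(0,\infty)$ with intensity $\kappa z^{\nu-1}$, and let $\Lambda(z)=\kappa z^\nu/\nu$. Then*
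$$Z(h)=\lim_{K\to\infty}e^{\Lambda(K)-\Lambda(K-h)}\prod_{z_j\le K}(1-h/z_j)_+^{\nu-1}.$$

(b) *If $0<N_\infty<\infty$, replace $r_n$ by $s\Delta_n$, which has the same order. There is a point process $\Xi$ on $(0,\infty)^2$ with*
$$-\log Ee^{-\Xi(f)}=\kappa s^\nu N_\infty\int_0^\infty z^{\nu-1}E_z\Big[\big(1-e^{-f(B_0,B_1)}\big)e^{-\sum_{j\ge1}f(B_j,B_{j+1})}\Big]dz \tag{3.1}$$
*for continuous $f\ge0$ with compact support, and*
$$Z(h)=\lim_{K\to\infty}\prod_{(z,z')\in\Xi,\ z\le K}\frac{k((z-h)_+,z'-h)}{k(z,z')}.$$

(c) *If $N_\infty=0$, then $Z(h)=\exp(h\sqrt{\mathcal I}\,\zeta-h^2\mathcal I/2)$. Here $\zeta$ is standard normal, and $\mathcal I$ is an independent positive stable variable with*
$$Ee^{-t\mathcal I}=\exp\Big\{-\kappa s\,\frac{\Gamma(2-\nu)}{\Gamma(\nu-1)}\Big(\frac t{2s}\Big)^{\nu-1}\Big\}. \tag{3.2}$$

In (b), one may picture $\Xi$ as the consecutive pairs along a Poisson cloud of doubly infinite paths of $B$ sampled at integer times, as in the random interlacements of Sznitman (2010). The parameter shifts the whole cloud. In all three cases the coefficients enter only through $\nu$, $s$ and $\kappa$.

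**Theorem 3 (Oracle property).** *Assume $\mathcal B$ and $\mathcal C$.*

(i) *For fixed $\theta$, the vectors $\hat\theta_n$ and $\theta$ have the same zero coordinates with probability tending to one. If $\rho=\rho_n$ and $|\rho_n|/(r_n\sqrt{\lambda_n})\to\infty$, then $P(\hat\rho_n\ne0)\to1$.*

(ii) *For fixed $\rho\neq0$, we have $\hat\rho_n-\rho=O_P(r_n)$. In each case of Theorem 2,*
$$\frac{\hat\rho_n-\rho_n^*}{r_n}\stackrel{p}{\to}0,\qquad \frac{\hat\rho_n-\rho}{r_n}\stackrel{d}{\to}\text{the median of the density }\frac{Z(h)}{\int Z}.$$
*In case (c) the limit is $\zeta/\sqrt{\mathcal I}$.*

Since $\lambda_n$ may diverge arbitrarily slowly, part (i) matches the lower bound of Theorem 1. Part (ii) shows that, for $\nu<2$, ignorance of $\psi$ has no first-order cost.

## 4. An example: the lower bound of an interest rate

Take $\theta_5=1/2$ in (1.1). This is the one-factor affine model (Pearson and Sun, 1994; Duffie and Kan, 1996). It has the form (2.1) with
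$$\rho=-\theta_3/\theta_4,\qquad a(y)=\beta y,\qquad b(y)=\alpha_1-\alpha_2y,$$
where $\beta=\theta_4>0$, $\alpha_2=\theta_1>0$ and $\alpha_1=\theta_1(\theta_2-\rho)$. Thus $\theta_3=0$ exactly when $\rho=0$, and
$$\nu=2\alpha_1/\beta,\qquad s=\beta/2,\qquad \kappa=(2\alpha_2/\beta)^\nu/\Gamma(\nu).$$

To check $\mathcal B$, put $e_n=e^{-\alpha_2\Delta_n}$. The conditional mean and variance of $X_i$ are affine in $X_{i-1}$, with slopes $e_n$ and $\beta e_n(1-e_n)/\alpha_2$. The stationary variance is $\alpha_1\beta/(2\alpha_2^2)$.

Estimate the first slope by regressing $X_i$ on $(1,X_{i-1})$, and the second by regressing the squared residuals on $(1,X_{i-1})$. Estimate the stationary variance by the sample variance. These three statistics are translation invariant.

The innovations are martingale differences of order $\sqrt{\Delta_n}$ in every $L^l$, and covariances of polynomials of $Y$ decay exponentially. Hence the three errors are
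$$O_P(\sqrt{\Delta_n/n}),\qquad O_P(\Delta_n/\sqrt n),\qquad O_P(T_n^{-1/2}).$$
Using residuals instead of innovations changes the second statistic by only $O_P(\Delta_n/n)$. Solving successively for $\alpha_2$, $\beta$ and $\alpha_1$ gives $\mathcal B$. All three theorems therefore apply with $\theta_1,\dots,\theta_4$ unknown.

The simulation of De Gregorio and Iacus has $\nu=5$, so its optimal error is $n^{-1/2}$. Lowering its long-run mean from $10$ to $3$ gives $\nu=3/2$. For $\Delta_n=n^{-\delta}$ the optimal error is then $n^{-2/3}$ if $\delta\le2/3$, and $n^{-(1-\delta/2)}$ if $\delta>2/3$. All three limit experiments occur within their range of designs, $1/2<\delta<1$.

We do not treat an unknown exponent $\theta_5$ or the case $\nu\le1$. For $\nu\ge2$ we determine the optimal rate but not the limit law.

## 5. Proofs

We drop the index $n$ from $\Delta_n$, $T_n$ and $r_n$, write $Y_i=X_i-\rho$, and put
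$$N=n\Delta^\nu,\qquad m=\max\{n^{-1/\nu},T^{-1/(\nu-1)}\},\qquad w=nm^\nu=\max\{1,m/\Delta\}.$$
The distance of the data from the boundary will be of order $m$, and a visit to that level will contain about $w$ observations. Direct calculation gives
$$r^{-2}\asymp n\int_m^1z^{\nu-3}dz,\qquad r\le Cm,\qquad Nw^{\nu-1}\ge1. \tag{5.1}$$
For $\nu<2$ we have $r=m/\sqrt w$, before the change of normalization in case (b).

Call $\psi_n\in\Psi$ a *local sequence* if $\|\psi_n-\psi\|_n$ is bounded. We prove all statements about $Z_n$ and $\Pi_n$ with $\psi$ replaced by a local sequence, both in the law of the data and in the likelihood. The constants below are uniform on $\Psi$.

Normalizations and truncations may still be computed at $\psi$. Indeed, $\nu(\psi_n)-\nu=O(T^{-1/2})$ and $|\log m|=O(\log T)$. So $m$, $w$ and the integral in (5.1) change by factors tending to one, and the limit of $N$ is unchanged.

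### 5.1. The transition density

Let $\varphi(y)=\big(\int_0^y(2a)^{-1/2}\big)^2$. Writing $a(y)=y\,a_0(y)$, we have
$$\varphi(y)=2y\Big(\int_0^1a_0(yz^2)^{-1/2}dz\Big)^2.$$
Hence $\varphi(y)/y$ and $\varphi'=\sqrt{2\varphi/a}$ belong to $\mathcal S^0$ and are bounded away from zero. By Itô's formula, $U=\varphi(Y)$ solves
$$dU_t=(\nu+U_tg(U_t))\,dt+\sqrt{2U_t}\,dW_t$$
for some $g\in\mathcal S^0$ that depends on $\psi$ in a Lipschitz way. Put
$$A(z)=\tfrac12\int_0^zg,\qquad V(z)=\tfrac12zg'(z)+\tfrac14zg(z)^2+\tfrac12\nu g(z).$$
The function $V$ is Lipschitz and bounded below.

For $x\ge0$, $y>0$ and $t>0$, write
$$u=\frac{\varphi(x)}t,\quad v=\frac{\varphi(y)}t,\quad \xi=\sqrt v-\sqrt u,\quad Q=(1+\xi^2)^2e^{Ct(x+y)},\quad \partial=\partial_x+\partial_y.$$
Derivative bounds for locally Lipschitz functions are understood as bounds on their local Lipschitz constants.

**Lemma 1.** *There is $t_0>0$ such that, for $t\le t_0$,*
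$$p_t(x,y)=\varphi'(y)\,t^{-1}k(u,v)\,e^{A(\varphi(y))-A(\varphi(x))}R, \tag{5.2}$$
*where $e^{-Ct(1+x+y)}\le R\le e^{Ct}$ and $|\partial_x\log R|+|\partial_y\log R|\le CtQ$. Moreover,*
$$\Big|\partial\log p_t-\frac{\nu-1}y\Big|\le CQ\Big(1+\frac1{x+t}\Big),\qquad |\partial_x\log p_t|\le \frac{CQ}t. \tag{5.3}$$
*Under $p_t(x,\cdot)$, the variable $\xi$ has density at most $Ce^{-\xi^2/3+Ctx}$, and $E_xQ^4\le Ce^{Ctx}$. Also,*
$$Q^2p_t(x,y)\le Ct^{-\nu}y^{\nu-1}e^{-x/(Ct)}\qquad(y\le t). \tag{5.4}$$
*Finally, for all $t>0$, $x\ge0$ and $y\le1$,*
$$p_t(x,y)\le C(t\wedge1)^{-\nu}y^{\nu-1},\qquad \|p_t(x,\cdot)-\mu\|_{L^1}\le C(1+x)e^{-t/C}, \tag{5.5}$$
$$|p_t(x,y)-\mu(y)|\le Ct^{-\nu}y^{\nu-1}\qquad\text{if also }x\le1. \tag{5.6}$$

*Proof.* Let $J(z)=zG'(z)/G(z)$. The standard expansions of modified Bessel functions give, as $z\to\infty$,
$$G(z)\sim\frac{e^{2\sqrt z}z^{1/4-\nu/2}}{\sqrt{4\pi}},\qquad J(z)=\sqrt z-\frac{2\nu-1}4+O(z^{-1/2}). \tag{5.7}$$
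Together with the power series and the identity $zJ'=z-(\nu-1)J-J^2$, they imply
$$|J-\sqrt z|\le C,\qquad J/z+|J'|\le C(1+z)^{-1/2}.$$
We also use the elementary inequalities
$$\frac{u+v}{\sqrt{1+uv}}+\frac{1+u}{1+v}\le C(1+\xi^2),\qquad |y-x|\le C(\sqrt{tx}\,|\xi|+t\xi^2). \tag{5.8}$$

As in Dacunha-Castelle and Florens-Zmirou (1986), Girsanov's theorem gives (5.2) with
$$R=E\exp\Big(-t\int_0^1V(tB^{u,v}_\tau)\,d\tau\Big),$$
where $B^{u,v}$ is the bridge of $B$ from $u$ to $v$ in unit time.

By Pitman and Yor (1982, Section 5), this bridge is a sum of independent nonnegative processes. These are bridges of dimension zero from $u$ to $0$ and from $0$ to $v$, a bridge of dimension $2\nu$ from $0$ to $0$, and $j$ bridges of dimension four from $0$ to $0$. The first two are additive in $u$ and $v$. The law of $j$ is proportional to $(uv)^j/(j!\,\Gamma(j+\nu))$, which is stochastically increasing in $uv$. Thus the bridges can be coupled increasingly in their endpoints, and
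$$EB^{u,v}_\tau=u(1-\tau)^2+v\tau^2+(\nu+2J(uv))\tau(1-\tau).$$
Jensen's inequality gives the lower bound on $R$, and $V\ge-C$ gives the upper bound. The coupling gives
$$|\partial_uR|+|\partial_vR|\le Ct^2\big(1+(u+v)|J'(uv)|\big)\le Ct^2(1+\xi^2).$$
This proves the assertions about $R$.

Next,
$$\partial_u\log k=\frac Ju-1,\qquad (\partial_u+\partial_v)\log k=\frac{\nu-1}v+J\,\frac{u+v}{uv}-2,$$
with $J=J(uv)$. The first expression is $O(1+\xi^2)$ by (5.8). We claim that
$$(1+u)\Big|J\,\frac{u+v}{uv}-2\Big|+|u-v|\Big|\frac Ju-1\Big|\le C(1+\xi^2)^2.$$
If $u\ge1$ and $v\ge u/4$, the two expressions involving $J$ equal $\xi^2/\sqrt{uv}+O(1/u)$ and $\xi/\sqrt u+O(1/u)$, and the claim follows. Otherwise $u+v\le C(1+\xi^2)$, and it suffices to use $J\le Cuv$. Now (5.3) follows by differentiating (5.2), because
$$\partial\log k=\frac{\varphi'(y)}t(\partial_u+\partial_v)\log k+\frac{\varphi'(x)-\varphi'(y)}t\,\partial_u\log k$$
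and $|\varphi'(x)-\varphi'(y)|\le Ct|u-v|$.

For small $t$ we have $|A(tv)-A(tu)|\le Ct|v-u|\le\xi^2/2+Ct(x\wedge y)$. Hence
$$p_t(x,y)\le Ct^{-1}v^{\nu-1}(1+uv)^{1/4-\nu/2}e^{-\xi^2/2+Ct(x\wedge y)}.$$
With (5.8), this gives the bounds on $\xi$ and $Q$, the bound (5.4), and the first part of (5.5) for $t\le t_0$. The Chapman–Kolmogorov equation extends the latter to all $t$.

The second part of (5.5) is Harris' theorem. The Lyapunov function is $1+y$, by $\mathcal A_3$, and (5.2) provides a minorization on bounded sets. For $t\le2$, (5.6) follows from the first part of (5.5). For $t>2$, integrate $p_{t-1}(x,\cdot)-\mu$ against $p_1(\cdot,y)$. ∎

### 5.2. Hellinger bounds

From now on $t=\Delta$ in $u$, $v$, $\xi$ and $Q$. Write $p=p_\Delta$, extended by zero to $y\le0$. Define
$$p^\varepsilon(x,y)=p((x-\varepsilon)_+,y-\varepsilon),\qquad H(x,\varepsilon)=\int_{\mathbb R}\big(\sqrt{p^\varepsilon}-\sqrt p\,\big)^2dy.$$
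For $\varepsilon=hr$,
$$Z_n(h)=\frac{\mu(Y_0-\varepsilon)}{\mu(Y_0)}\prod_{i=1}^n\ell_i,\qquad \ell_i=\frac{p^\varepsilon}{p}(Y_{i-1},Y_i). \tag{5.9}$$
The positive part is harmless: if $Y_{i-1}\le\varepsilon$, the preceding factor vanishes. The initial factor has mean at most one, and tends to one in probability when $\varepsilon\to0$.

**Lemma 2.** *For small $\Delta$ and $|\varepsilon|\le\max\{x/2,\Delta\}$,*
$$H(x,\varepsilon)\le C\varepsilon^2e^{C\Delta x}\Big(1+\frac1{(x+\Delta)^2}\Big)+\frac{Ce^{-x/(C\Delta)}}{\Delta^\nu}\int_0^\Delta\Big(1\wedge\frac{\varepsilon^2}{y^2}\Big)y^{\nu-1}dy. \tag{5.10}$$
*If the integral defining $H$ is restricted to $y>2\delta$, with $|\varepsilon|\le\delta\le\Delta$, the last integral may start at $\delta$. Moreover, there is $y_0>0$ such that*
$$H(x,\varepsilon)\ge\frac{\varepsilon^2}{Cx^2}\qquad\text{for }\max\{\Delta,2|\varepsilon|\}\le x\le y_0. \tag{5.11}$$

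*Proof.* On $y>2|\varepsilon|$, integrate the derivative of $\sqrt{p^\varepsilon}$ in $\varepsilon$, and apply the Cauchy–Schwarz inequality and (5.3). On $y\le2|\varepsilon|$, bound the integrand by $p^\varepsilon+p$. This gives
$$H(x,\varepsilon)\le C\sup_{x'\ge0,\ |x'-x|\le|\varepsilon|}E_{x'}\Big[1\wedge\frac{\varepsilon^2}{Y_\Delta^2}+\varepsilon^2Q^2\Big(1+\frac1{x'+\Delta}\Big)^2\Big].$$
Here $x'+\Delta\asymp x+\Delta$. On $\{Y_\Delta>\Delta\}$, (5.8) gives $1/Y_\Delta\le CQ/(x'+\Delta)$. On the complement use (5.4). This proves (5.10). In the restricted version only the derivative term occurs, and only values $Y_\Delta>\delta$ contribute.

For (5.11), choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi(z)=z^2$ near zero. If $\mathcal L$ and $P_t$ are the generator and semigroup of $Y$, then
$$f(x):=E_x\chi(Y_\Delta-x)=\Delta a(x)+\int_0^\Delta(\Delta-t)\,P_t\big[\mathcal L^2\chi(\cdot-x)\big](x)\,dt.$$
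The Yamada–Watanabe estimate $E|Y^x_t-Y_t^{x'}|\le e^{Ct}|x-x'|$ shows that the last term has Lipschitz constant $O(\Delta^2)$ on $[0,1]$. Since $a'(0)>0$, we get $|f(x)-f(x-\varepsilon)|\ge\Delta|\varepsilon|/C$ for $y_0$ small. On the other hand, by Cauchy–Schwarz and (5.8),
$$|f(x)-f(x-\varepsilon)|^2\le2H(x,\varepsilon)\int\chi(y-x)^2(p+p^\varepsilon)\,dy\le C\Delta^2x^2H(x,\varepsilon).\qquad∎$$

The next lemma is a form of the usual bounds for Hellinger processes (Jacod and Shiryaev, 2003).

**Lemma 3.** *Let $\ell_i\ge0$ be adapted, with $E_{i-1}\ell_i\le1$. Put $d_i=1-E_{i-1}\sqrt{\ell_i}$ and $S=\prod_{i\le n}\sqrt{\ell_i}$. Then, for $\delta,\eta>0$,*
$$E\big[Se^{\sum d_i}\big]\le1,\qquad P(|S-1|>\delta)\le4\eta/\delta^2+P\Big(\sum d_i>\eta\Big).$$

*Proof.* The first inequality follows from $1-d_i\le e^{-d_i}$. For the second, replace $\ell_i$ by one as soon as the predictable sum $d_1+\dots+d_i$ exceeds $\eta$. Let $S_i'$ be the resulting partial products. Since $(S'_i)^2$ is a supermartingale, the maximal inequality gives $E\sup_iS_i'\le2$. Thus $ES_n'\ge1-\eta E\sup_iS_i'\ge1-2\eta$, and so $E(S_n'-1)^2\le4\eta$. ∎

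For the ratios in (5.9), $d_i=H(Y_{i-1},\varepsilon)/2$.

### 5.3. Visits near the boundary

**Lemma 4.** *For $\eta\le1$, we have $P(\min_iY_i\le\eta m)\le C\eta^{\nu-1}$. For $K\ge1$, there is an event $\Omega_K$ of probability at least $1-CK^{1-\nu}$ on which the following holds: every interval $(z,2z]$ with $z=2^jKm\le1/2$, $j\ge0$, contains at least $nz^\nu/C$ of $Y_0,\dots,Y_{n-1}$.*

*Proof.* A union bound gives $P(\min_iY_i\le z)\le Cnz^\nu$.

Starting below $z\le1$, we have $EY_t\le Cz$ for $t\le z$. So after reaching $[0,z]$, the process spends an expected time of at least $z/2$ in $[0,2Cz]$ within the next unit of time. Its total expected time there during $[0,T+1]$ is $O(Tz^\nu)$. The strong Markov property therefore also gives $P(\min_iY_i\le z)\le CTz^{\nu-1}$. The two bounds prove the first assertion.

By (5.6), the covariance at lag $t$ of the indicator of $(z,2z]$ is at most $Cz^\nu\min\{1,(z/t)^\nu\}$. The count thus has mean of order $nz^\nu$ and variance at most $Cnz^\nu(1+z/\Delta)$. It falls below half its mean with probability at most
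$$\frac C{nz^\nu}+\frac C{Tz^{\nu-1}}\le C(m/z)^{\nu-1}.$$
Summing over $j$ proves the second assertion. ∎

The following blocking argument is in the spirit of O'Brien (1987).

**Lemma 5.** *Let $F_i=f_n(Y_{i-1},Y_i)$, where $0\le f_n(x,y)\le Kw^{-1}\mathbf 1\{x\le Km\}$ for a fixed $K$. Put*
$$\gamma_{n,L}=nE\Big[(1-e^{-F_1})\exp\Big(-\sum_{i=2}^{\lceil Lw\rceil}F_i\Big)\Big].$$
*Then*
$$\lim_{L\to\infty}\limsup_n\big|Ee^{-\sum_{i\le n}F_i}-e^{-\gamma_{n,L}}\big|=0.$$

*Proof.* Let $q_j=E\exp(-\sum_{i\le j}F_i)$. By stationarity,
$$q_{j-1}-q_j=E\Big[(1-e^{-F_1})\exp\Big(-\sum_{i=2}^jF_i\Big)\Big].$$
The first factor is at most $Kw^{-1}\mathbf 1\{Y_0\le Km\}$, whose mean is $O(1/n)$.

Set $j_1=\lceil Lw\rceil$ and $j_2=j_1+\lceil\sqrt T/\Delta\rceil=o(n)$. By (5.5) and (5.1),
$$E\Big[\sum_{j_1<i\le j_2}F_i\,\Big|\,Y_0\Big]\le\frac Cn\sum_{j_1\le i<j_2}(i\Delta\wedge1)^{-\nu}\le CL^{1-\nu}+o(1).$$
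For $j>j_2$, we may therefore delete this block at a cost of $O((L^{1-\nu}+o(1))/n)$.

Given the past up to index $j_1$, the mean of $\exp(-\sum_{j_2<i\le j}F_i)$ is within $C(1+Y_{j_1})e^{-\sqrt T/C}$ of $q_{j-j_2}$. Also $E[Y_{j_1}|Y_0]\le Y_0+C$ and $|q_{j-j_2}-q_{j-1}|\le Cj_2/n$. Consequently, uniformly in $j>j_2$,
$$q_j=q_{j-1}(1-\gamma_{n,L}/n)+O\big((L^{1-\nu}+o(1))/n\big).$$
Since $q_{j_2}\to1$ and $\gamma_{n,L}$ is bounded, iteration proves the lemma. ∎

### 5.4. The regular parameters

**Lemma 6.** *For a local sequence, $P^n_{\rho,\psi_n}$ and $P^n_{\rho,\psi}$ are mutually contiguous.*

*Proof.* Bounded Kullback–Leibler divergences in both directions imply mutual contiguity. Let $(\varphi_n,\nu_n,g_n)$ correspond to $\psi_n$. We pass through the process $\varphi_n^{-1}(U)$, where $U$ has coefficients $(\nu,g)$.

First compare the stationary paths of $U$ on $[0,T]$ under $(\nu,g)$ and $(\nu_n,g_n)$. The initial densities contribute $O(1)$. By Girsanov's theorem, the rest of either divergence is at most
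$$CT|\psi_n-\psi|^2E[U_0^{-1}+U_0]=O(1),$$
because $\nu>1$.

Next compare the sampled processes $\varphi^{-1}(U)$ and $\varphi_n^{-1}(U)$, with transition densities $p$ and $\bar p$. The function $\omega=\log(\varphi_n/\varphi)$ is $O(n^{-1/2})$ in $\mathcal S^0$, since $\varphi$ depends only on $\beta$. Interpolate in (5.2) through the maps $\varphi e^{\tau\omega}$, $0\le\tau\le1$. This changes $\xi$ by a bounded factor, and
$$\frac d{d\tau}\log k=\omega(y)(2J-u-v+\nu-1)+(\omega(x)-\omega(y))(J-u).$$
Here $2J-u-v=-\xi^2+O(1)$ and $J-u=\sqrt u\,\xi+O(1)$. Also $|\omega(x)-\omega(y)|\le C\sqrt{\Delta/n}\,|\xi|$. Bounding the other factors of (5.2) by Lemma 1, we obtain
$$|\log(\bar p/p)|\le Cn^{-1/2}(1+x+y)Q.$$
Each one-step divergence is at most $\int(p+\bar p)\log^2(\bar p/p)\,dy$, whose stationary mean is $O(1/n)$. The initial densities again contribute $O(1)$. ∎

### 5.5. Proof of Theorem 1

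(i) Let $\varepsilon=o(r)$ and fix $\eta>0$. Eventually $|\varepsilon|\le\eta m/2$. By (5.10) and (5.1),
$$E\sum_iH(Y_{i-1},\varepsilon)\mathbf 1\{Y_{i-1}>\eta m\}\le C_\eta\frac{\varepsilon^2}{r^2}+Cn\int_0^\Delta\Big(1\wedge\frac{\varepsilon^2}{y^2}\Big)y^{\nu-1}dy.$$
The last term is $O(N)$, so it vanishes along subsequences with $N\to0$. If $N$ is bounded below, then $w$ is bounded. Splitting the integral at $m$ then bounds that term by
$$C\frac{\varepsilon^2}{r^2}+Cw\int_0^1\Big(1\wedge\frac{\varepsilon^2}{m^2z^2}\Big)z^{\nu-1}dz\to0.$$
By Lemma 4, $\sum_iH(Y_{i-1},\varepsilon)\to0$ in probability. By Lemma 3, $Z_n(\varepsilon/r)\to1$ in probability. The total variation distance equals $E(1-Z_n(\varepsilon/r))_+$, so (i) follows.

Translation invariance now gives
$$\lim_{\delta\to0}\limsup_n\sup_{|h-h'|\le\delta}E|Z_n(h)-Z_n(h')|=0. \tag{5.12}$$
Since $Z_n(0)=1$, for small $\delta$ both $\int_{-\delta}^0Z_n$ and $\int_{-\delta}^0\sqrt{Z_n}$ exceed $\delta/2$ with probability as close to one as we wish, for large $n$.

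(ii) Let $\pi_n=Z_n/\int Z_n$ be the rescaled density of $\Pi_n$. We first show that
$$\lim_{K\to\infty}\limsup_nE\int_{|h|>K}\pi_n=0. \tag{5.13}$$
Let $\check\rho$ be any translation equivariant statistic. The conditional law of $\check\rho-\rho$, given the differences $X_i-X_0$, is the law of $\check\rho-\rho'$ under $\Pi_n(d\rho')$. This is Pitman's identity, and it gives
$$E\,\Pi_n\{\rho':|\rho'-\rho|>2K'r\}\le2P(|\check\rho-\rho|>K'r).$$
It therefore suffices to make the right-hand side small for some equivariant statistic, which may depend on $\psi_n$.

If $\nu<2$ and $N\ge1$, then $r\asymp m$, and Lemma 4 shows that $X_{\min}=\min_iX_i$ will do.

In the other cases fix a large $K$. Let $\check\rho$ be the median of the density proportional to $\mathbb L_n^{1/2}$ on $[X_{\min}-4Km,X_{\min}]$. On $\Omega_K$ this window contains $[\rho-2Km,\rho]$ and lies within $4Km$ of $\rho$. On the same event, (5.11) and Lemma 4 give, for $|hr|\le4Km$,
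$$\frac12\sum_iH(Y_{i-1},hr)\ge\frac{h^2r^2n}C\int_{\max\{\Delta,8Km\}}^{y_0}z^{\nu-3}dz\ge c_Kh^2,\qquad c_K>0.$$
The last step is immediate for $\nu>2$. For $\nu=2$ it uses $n\Delta^l\to0$, and for $\nu<2$ it uses $\Delta\le m$. Lemma 3 now yields
$$E\Big[\mathbf 1_{\Omega_K}\int_{K'<|h|\le4Km/r}\sqrt{Z_n(h)}\,dh\Big]\le\int_{|h|>K'}e^{-c_Kh^2}dh.$$
Compare this with the lower bound on $\int_{-\delta}^0\sqrt{Z_n}$. Choosing $K$ large, $\delta$ small and then $K'$ large makes $P(|\check\rho-\rho|>K'r)$ arbitrarily small for large $n$. This proves (5.13).

By (5.12), $Z_n$ is approximated in mean in $L^1[-K,K]$ by its step interpolation on a fixed finite grid. The grid values have mean at most one. Together with (5.13) and the lower bound on $\int Z_n$, this gives:

> (∗) For every $\eta>0$ there are a finite grid and a constant $C_\eta$ such that, for large $n$ and with probability at least $1-\eta$, the density $\pi_n$ is within $\eta$ in $L^1(\mathbb R)$ of the normalized step interpolation of $Z_n$ on that grid, and this interpolation is bounded by $C_\eta$.

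By (5.13), the quartiles and the median of $\pi_n$ are tight. On the event in (∗), with $\eta<1/4$, the interquartile range is at least $1/(4C_\eta)$.

These conclusions hold for $\Pi_n^{\psi_n}$ under $P^n_{\rho,\psi_n}$, for every local sequence. By Lemma 6 they also hold under $P^n_{\rho,\psi}$. With arbitrarily high probability, $\bar\psi_n$ takes one of a bounded number of deterministic values at bounded $\|\cdot\|_n$-distance from $\psi$. The conclusions thus hold for $\Pi_n^{\bar\psi_n}$. The laws of $\tilde\rho_n-\rho$ and $\tilde r_n$ do not depend on $\rho$, which gives the uniformity. ∎

### 5.6. Proof of Theorem 2

Fix $h$ and let $\varepsilon=hr$. Write $Z_n\approx Z_{n,K}$ if $Z_n=Z_{n,K}S_{n,K}$, where
$$\lim_{K\to\infty}\limsup_nP(|S_{n,K}-1|>\delta)=0\qquad\text{for all }\delta>0.$$

In cases (a) and (b) we find such approximations converging in law, jointly for finitely many $h$ and $K$, to the truncated products in the statement. Since $Z_n(h)$ is tight, those products are then Cauchy in probability as $K\to\infty$, and $Z_n$ converges to their limit. Since the approximation is multiplicative, the limit is almost surely positive on the event that all the truncated products are positive.

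**Case (a).** Here $r=m=n^{-1/\nu}=o(\Delta)$ and $w=1$. Apply Lemma 5 to $F_i=f(Y_{i-1}/m)$, with $f\ge0$ continuous and compactly supported. By (5.5), the conditional mean of $\sum_{i=2}^{\lceil L\rceil}F_i$ given $Y_0$ is $O(L/N)$. Hence
$$\gamma_{n,L}\to\kappa\int(1-e^{-f(z)})z^{\nu-1}dz,$$
so the points $Y_i/m$ converge to the stated Poisson process.

Fix $K>2|h|$. Let $\varpi_i$ and $\varpi_i^\varepsilon$ be the masses of $(-\infty,Km]$ under $p(Y_{i-1},\cdot)$ and $p^\varepsilon(Y_{i-1},\cdot)$. Both are uniformly $O(1/N)$, and $E\sum_i\varpi_i\to\Lambda(K)$.

By reversibility, the covariance of $\varpi_i$ and $\varpi_{i+j}$ equals that of $\mathbf 1\{Y\le Km\}$ at lag $(j+2)\Delta$. Thus (5.6) gives $\operatorname{Var}\sum_i\varpi_i=O(1/N)$.

The mass $\varpi_i^\varepsilon$ is obtained from $\varpi_i$ by replacing $K$ with $K-h$ and moving the starting point by at most $|\varepsilon|$. By (5.3) and (5.4), the second change alters the sum by $O(|\varepsilon|/\Delta)$ in $L^1$. Therefore
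$$\sum_i\varpi_i\stackrel p\to\Lambda(K),\qquad\sum_i\varpi_i^\varepsilon\stackrel p\to\Lambda(K-h). \tag{5.14}$$

Put $\ell_i'=\ell_i(1-\varpi_i)/(1-\varpi_i^\varepsilon)$ if $Y_i>Km$, and $\ell_i'=1$ otherwise. Then $E_{i-1}\ell_i'=1$. Normalizing the two square-root densities on $(Km,\infty)$ gives
$$E_{i-1}\big(\sqrt{\ell_i'}-1\big)^2\le4\int_{y>Km}\big(\sqrt{p^\varepsilon}-\sqrt p\,\big)^2dy.$$
By the restricted form of (5.10), the expected sum of these terms is at most
$$Ch^2\big((m/\Delta)^{2-\nu}+K^{\nu-2}\big).$$
So $\prod_i\ell_i'\approx1$ by Lemma 3.

There are $O_P(1)$ indices with $Y_i\le Km$. By (5.4), $Y_{i-1}=O_P(\Delta)$ for all of them. For these indices (5.3) gives $\ell_i=(1-\varepsilon/Y_i)_+^{\nu-1}(1+o_P(1))$. Combining this with (5.14),
$$Z_n(h)\approx e^{\Lambda(K)-\Lambda(K-h)}\prod_{Y_i\le Km}(1-hm/Y_i)_+^{\nu-1}. \tag{5.15}$$
The continuous mapping theorem proves (a).

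**Localization in cases (b) and (c).** Now $N$ is bounded and $m\ge\Delta/C$. By (5.10), for large $K$,
$$E\sum_iH(Y_{i-1},\varepsilon)\mathbf 1\{Y_{i-1}>Km\}\le o(1)+Ch^2K^{\nu-2}+C\int_{K/C}^\infty e^{-z/C}z^{\nu-1}dz.$$
Lemma 3, applied with $\ell_i$ replaced by one when $Y_{i-1}\le Km$, gives
$$Z_n(h)\approx\prod_{i:\ Y_{i-1}\le Km}\ell_i. \tag{5.16}$$

**Case (b).** Put $z_i=Y_i/(s\Delta)$. Since $\varphi'(0)=1/s$, formula (5.2) gives
$$s\Delta\,p(s\Delta z,s\Delta z')\to k(z,z')$$
uniformly on compact subsets of $[0,\infty)\times(0,\infty)$. The intensity of the points $z_i$ converges to $\kappa s^\nu N_\infty z^{\nu-1}$.

Apply Lemma 5 to $F_i=f(z_{i-1},z_i)$. Letting $n\to\infty$ and then $L\to\infty$, the quantity $\gamma_{n,L}$ tends to the right-hand side of (3.1). The point processes of pairs $(z_{i-1},z_i)$ have locally bounded intensities, so they are tight. They therefore converge to a point process $\Xi$ satisfying (3.1).

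There are $O_P(1)$ pairs with $z_{i-1}\le K$. With high probability their second coordinates are bounded and stay away from $0$ and $h$. Since $m\asymp\Delta$, the localization (5.16) gives
$$Z_n(h)\approx\prod_{i:\ z_{i-1}\le K}\frac{k((z_{i-1}-h)_+,z_i-h)}{k(z_{i-1},z_i)}. \tag{5.17}$$
The continuous mapping theorem proves (b).

**Case (c).** Here $w=m/\Delta\to\infty$ and $r=m/\sqrt w$. Put
$$\mathcal I_n=\frac{r^2}2\sum_{i=1}^nY_{i-1}^{-2}.$$

*Step 1: the limit of $\mathcal I_n$.* We have $a(mz)/m\to2sz$ and $b(mz)\to\nu s$ locally uniformly, and the limiting martingale problem is well posed. Hence, given $Y_0=mz$, the process $Y_{mt}/m$ converges weakly to $B_{st}$ started at $z$.

Apply Lemma 5 to $F_i=w^{-1}f(Y_{i-1}/m)$, with $f\ge0$ continuous and compactly supported. The sum in $\gamma_{n,L}$ is a Riemann sum, so
$$-\log Ee^{-\sum_iF_i}\to\kappa\int_0^\infty z^{\nu-1}f(z)q_f(z)\,dz,\qquad q_f(z)=E_z\exp\Big(-\frac1s\int_0^\infty f(B_\tau)\,d\tau\Big). \tag{5.18}$$

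We extend this to $f(z)=t/(2z^2)$ by increasing approximation. On the left, observations below $\eta m$ occur with probability $O(\eta^{\nu-1})$, and those above $Km$ contribute $O(K^{\nu-2})$ in mean. On the right, the integral beyond $K$ is $O(K^{\nu-2})$.

To control the integral near zero, use the Feynman–Kac identity with the Green function of $B$:
$$1-q_f(\eta)=\frac1{s(\nu-1)}\int_0^\infty(\eta\vee z)^{1-\nu}z^{\nu-1}f(z)q_f(z)\,dz.$$
It bounds $\int_0^\eta z^{\nu-1}fq_f\,dz$ by $s(\nu-1)\eta^{\nu-1}$, uniformly in $f$. This justifies the extension.

Lamperti's time change gives, for $B_0=z$,
$$\int_0^\infty B_\tau^{-2}d\tau\stackrel d=\frac1z\int_0^\infty e^{\sqrt2W_\tau-(\nu-1)\tau}d\tau.$$
By Dufresne (1990), the last integral has the law of $1/\gamma$, where $\gamma$ is gamma distributed with shape $\nu-1$ and unit scale. With $c=t/(2s)$, the limit in (5.18) is therefore
$$\kappa sc\,E\int_0^\infty z^{\nu-3}e^{-c/(z\gamma)}dz=\kappa sc^{\nu-1}\Gamma(2-\nu)\,E\gamma^{2-\nu}=\kappa sc^{\nu-1}\frac{\Gamma(2-\nu)}{\Gamma(\nu-1)}.$$
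Thus $\mathcal I_n\to\mathcal I$ in law, with $\mathcal I$ as in (3.2).

*Step 2: a quadratic expansion.* Let $I=\{i:Y_{i-1}\le Km\}$, and let $\xi_i$ be the value of $\xi$ at $(Y_{i-1},Y_i)$. Then $\sum_{i\in I}(1+\xi_i^2)^2=O_P(w)$. By Lemmas 1 and 4, we may work on the event that $\min_iY_i\ge\eta m$ and $\max_{i\in I}|\xi_i|\le\log w$. On this event $Y_i/Y_{i-1}\to1$ uniformly over $I$.

Put $D=(\nu/2-1/4)\log\varphi+A\circ\varphi$ and
$$\Phi(x,y)=-\xi^2-\tfrac12\log a(y)+D(y)-D(x),\qquad\xi=\Delta^{-1/2}\int_x^y(2a)^{-1/2}.$$
At the points under consideration and their shifts by $O(r)$, formulas (5.2) and (5.7) give
$$|\partial(\log p-\Phi)|\le C\Delta m^{-2}(1+\xi^2)^2.$$
Replacing $\log p$ by $\Phi$ therefore changes $\sum_I\log\ell_i$ by $O_P(rw\Delta/m^2)=O_P(w^{-1/2})$.

Differentiating under the integral gives
$$\partial\xi=(-\tfrac12+o(1))\,\xi/x,\qquad\partial^2\xi=(\tfrac34+o(1))\,\xi/x^2,\qquad\partial^3\xi=O(|\xi|/x^3).$$
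Since $D^{(l)}(x)=O(x^{-l})$ near zero for $l\ge1$, it follows that
$$-\partial^2\Phi=\frac{2\xi^2-1/2+o(1+\xi^2)}{x^2},\qquad|\partial^3\Phi|\le\frac{C(1+\xi^2)}{x^3}.$$
The cubic Taylor terms sum to $O_P(wr^3/m^3)=o_P(1)$.

By (5.2) and (5.7), the conditional density of $\xi$ tends to $\pi^{-1/2}e^{-\xi^2}$, uniformly for $x\in[\eta m,Km]$, and Lemma 1 dominates it. Thus $E_x[2\xi^2]\to1$ uniformly, with bounded fourth moments. A martingale variance bound of order $1/w$ then gives
$$r^2\sum_{i\in I}\frac{2\xi_i^2-1}{Y_{i-1}^2}\mathbf 1\{Y_{i-1}\ge\eta m\}\stackrel p\to0.$$
The indices outside $I$ contribute $O(K^{\nu-2})$ to the mean of $\mathcal I_n$. With (5.16), we obtain
$$Z_n(h)\approx\exp(hM_{n,K}-h^2\mathcal I_n/2),\qquad M_{n,K}=-r\sum_{i\in I}\partial\Phi(Y_{i-1},Y_i). \tag{5.19}$$
Set $M_n=\log Z_n(1)+\mathcal I_n/2$, which is finite with probability tending to one. Comparing (5.19) at $h$ and at $1$ gives
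$$\log Z_n(h)=hM_n-h^2\mathcal I_n/2+o_P(1).$$

*Step 3: mixed normality.* We use the invariance argument for locally quadratic likelihoods (see Le Cam and Yang, 2000). Since $EZ_n(\pm1)\le1$ and $\mathcal I_n$ is tight, $M_n$ is tight. Let $(M,\mathcal I)$ be a subsequential limit of $(M_n,\mathcal I_n)$.

The limiting likelihood ratios are positive, so $P^n_\rho$ is contiguous to $P^n_{\rho+hr}$ for every $h$. Translating the statement for $-h$ gives the reverse contiguity.

Under $P^n_{\rho+hr}$, the statistic $\mathcal I_n$ has the law of $\frac{r^2}2\sum_i(Y_{i-1}+hr)^{-2}$. Its limit is again $\mathcal I$, because $r/\min_iY_i\to0$ in probability. Le Cam's third lemma gives
$$E\big[f(\mathcal I)e^{hM-h^2\mathcal I/2}\big]=Ef(\mathcal I)$$
for all $h$ and all bounded continuous $f$. Hence $M$ is conditionally $N(0,\mathcal I)$ given $\mathcal I$. This proves (c). ∎

### 5.7. Proof of Theorem 3

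Let $\sigma_{n,j}$ equal $T^{-1/2}$, $n^{-1/2}$ or $\tilde r_n$, according to the block containing coordinate $j$. The minimizer of (2.2) is
$$\hat\theta_{n,j}=\tilde\theta_{n,j}\big(1-\lambda_n\sigma_{n,j}^2/\tilde\theta_{n,j}^2\big)_+.$$
By $\mathcal B$ and Theorem 1, $(\tilde\theta_{n,j}-\theta_j)/\sigma_{n,j}$ is tight, uniformly in $\rho$. Together with $\mathcal C$, this proves (i).

For fixed $\rho\neq0$ it also gives $\hat\rho_n-\tilde\rho_n=O_P(\lambda_nr^2)=o_P(r)$. It remains to prove the two limits in (ii) for $\tilde\rho_n$.

Theorem 2, (5.12) and (5.13) show that $Z$ has a measurable version with $0<\int Z<\infty$. By (∗), $\pi_n$ converges in law in $L^1(\mathbb R)$ to $Z/\int Z$. Up to a null set, this density is positive exactly on a half-line in cases (a) and (b), and everywhere in case (c). Its median is therefore unique, and the median functional is continuous there. This gives the stated limit law for the oracle $\rho_n^*$.

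Now take a local sequence $\psi_n$. We claim that, for each $h$,
$$Z_n(h;\psi_n)-Z_n(h;\psi)\stackrel p\to0. \tag{5.20}$$
By Lemma 6, the approximations for both ratios hold under $P^n_{\rho,\psi}$. The right-hand sides of (5.15) and (5.17) do not depend on the local sequence, which proves (5.20) in cases (a) and (b).

In case (c), compare the two versions of $M_{n,K}$ in (5.19). Near zero, $a$ and $a'$ change by factors $1+O(n^{-1/2})$. The first two terms of $\Phi$ therefore change $M_{n,K}$ by
$$O_P\Big(\frac{rw}{m\sqrt n}\Big)=O_P(m^{\nu/2})=o_P(1).$$
The remaining contribution to $\partial\Phi$ is $\int_x^yD''$. The function $D''$ changes by $o(m^{-2})$ on the relevant range, and $\sum_I|Y_i-Y_{i-1}|=O_P(wr)$. This changes $M_{n,K}$ by $o_P(wr^2/m^2)=o_P(1)$. So (5.20) holds in case (c) as well.

By (5.20), (∗) and contiguity, the rescaled densities of $\Pi_n^{\psi_n}$ and $\Pi_n^\psi$ differ by $o_P(1)$ in $L^1$. Their common limit has a unique median, so the medians of the two measures differ by $o_P(r)$. The discretization argument at the end of the proof of Theorem 1 allows $\psi_n$ to be replaced by $\bar\psi_n$. Thus $\tilde\rho_n-\rho_n^*=o_P(r)$. ∎

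## References

- Amorino, C., Pina, F., Podolskij, M. (2024). Sampling effects on Lasso estimation of drift functions in high-dimensional diffusion processes. arXiv:2408.08638.
- Ben Alaya, M., Kebaier, A. (2012). Parameter estimation for the square-root diffusions: ergodic and nonergodic cases. *Stoch. Models* 28.
- Cheng, Y., Hufnagel, N., Masuda, H. (2024). Estimation of ergodic square-root diffusion under high-frequency sampling. *Econom. Stat.*; arXiv:2103.15457.
- Dacunha-Castelle, D., Florens-Zmirou, D. (1986). Estimation of the coefficients of a diffusion from discrete observations. *Stochastics* 19.
- De Gregorio, A., Frisardi, D., Iafrate, F., Iacus, S. (2024). Adaptive Elastic-Net estimation for sparse diffusion processes. arXiv:2412.16659.
- De Gregorio, A., Iacus, S. M. (2012). Adaptive LASSO-type estimation for multivariate diffusion processes. *Econometric Theory* 28. We refer to the preprint version, arXiv:1002.1312.
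- Duffie, D., Kan, R. (1996). A yield-factor model of interest rates. *Math. Finance* 6.
- Dufresne, D. (1990). The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.*
- Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. *Ann. Inst. H. Poincaré Probab. Statist.* 38.
- Ibragimov, I. A., Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.
- Jacod, J., Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
- Le Cam, L., Yang, G. L. (2000). *Asymptotics in Statistics*, 2nd ed. Springer.
- Marushkevych, D., Pina, F., Podolskij, M. (2025). Consistent support recovery for high-dimensional diffusions. arXiv:2501.16703.
- Ning, B. (2026). Local asymptotic normality for Cox–Ingersoll–Ross drift parameters under high-frequency sampling and the strict Feller condition. arXiv:2611.19479.
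- O'Brien, G. L. (1987). Extreme values for stationary and Markov sequences. *Ann. Probab.* 15.
- Pearson, N. D., Sun, T.-S. (1994). Exploiting the conditional density in estimating the term structure. *J. Finance* 49.
- Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30.
- Pitman, J., Yor, M. (1982). A decomposition of Bessel bridges. *Z. Wahrsch. Verw. Gebiete* 59.
- Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72.
- Sznitman, A.-S. (2010). Vacant set of random interlacements and percolation. *Ann. of Math.* 171.
- Wang, H., Leng, C. (2007). Unified LASSO estimation by least squares approximation. *J. Amer. Statist. Assoc.* 102.
- Woodroofe, M. (1972, 1974). Maximum likelihood estimation of a translation parameter of a truncated distribution, I and II. *Ann. Math. Statist.* 43; *Ann. Statist.* 2.
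- Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* 101.

**Table 1.** Optimal error for the boundary.

| Feller index | Design | Optimal error | Limit experiment |
|---|---|---|---|
| $\nu>2$ | any | $n^{-1/2}$ | not derived here |
| $\nu=2$ | $n\Delta_n^l\to0$ for some $l$ | $(n\log T_n)^{-1/2}$ | not derived here |
| $1<\nu<2$ | $n\Delta_n^\nu\to\infty$ | $n^{-1/\nu}$ | shifted Poisson process |
| $1<\nu<2$ | $n\Delta_n^\nu\to N_\infty\in(0,\infty)$ | $\Delta_n$ | shifted cloud of squared Bessel paths |
| $1<\nu<2$ | $n\Delta_n^\nu\to0$ | $\Delta_n^{1/2}T_n^{-1/(2\nu-2)}$ | Gaussian shift with $(\nu-1)$-stable information |
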